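# A Trade-off between Network Size and Proof Size in Answer Set Optimization with Sorting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization rewriting attaches a sorting network to the objective function of an answer set program, so that a solver can learn about the auxiliary atoms of the network. The full sorting networks in use have $\Theta(n\log^2 n)$ comparators, although $O(n\log n)$ comparators suffice for sorting. We show that no sorting network of the smaller size can replace them without a severe loss in the worst case. For every such network, attached to the objective $x_1+\dots+x_n$ in any order, some block program requires resolution proofs of optimality of size $2^{n^{\Omega(1)}}$. A block program merely fixes some atoms and constrains the others in independent groups of at most four neighbors. The same bound holds for one of the binomial programs of Bomanson and Janhunen under all normalizations based locally on prefix sums. More generally, a sorting network that gives all block programs proofs of size $L\ge n$ has $\Omega(n\log n\,\log(\log n/\log\log L))$ comparators. The least size that permits polynomial proofs for these programs lies between $\Omega(n\log n\log\log n)$ and $O(n\log^2 n/\log\log n)$. The lower bounds assume nothing about the design of the sorting network, allow any weight propagation, and extend to bounded-depth Frege proofs.

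**Keywords:** answer set programming, optimization rewriting, proof complexity, resolution, sorting network

## 1 Introduction

Answer set programming (ASP) solves optimization problems by searching for successively better answer sets. The last step of the search is a proof that no better answer set exists. In conflict-driven solvers (Gebser et al. 2012), the length of this proof depends heavily on the atoms that are available for learning. *Normalization* (Bomanson and Janhunen 2013) and *optimization rewriting* (Bomanson et al. 2016) supply additional atoms by encoding constraints and objective functions with circuits.

Bomanson and Janhunen (2020) rewrite an objective function by attaching a comparator network to it and moving its weights onto the wires. They analyze *binomial programs*, which minimize the number of true atoms subject to at least $k$ of $n$ being true. On these programs, a sorting network reduces the number of nogoods drawn from the objective from $\binom nk$ to at most $n-k+1$. The price is the size of the network. The networks of Batcher (1968) have $\Theta(n\log^2 n)$ comparators, and they enlarge some of the benchmarks of that study 80-fold.

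The nogood count above is the same for all sorting networks. It therefore suggests that smaller networks would give the same benefit at a lower price. Networks with $O(n\log n)$ comparators exist (Ajtai et al. 1983; Paterson 1990; Goodrich 2014), and the usual objection to them concerns only their constant factors. However, the count leaves out the reasoning that connects the network to the rest of the program.

In this paper, we account for that reasoning and find an obstacle that no future construction can remove. Suppose that a sorting network $N$ is chosen for the objective $x_1+\dots+x_n$. Suppose also that it gives resolution proofs of optimality of size at most $L\ge n$ to all *block programs*. These programs fix some atoms and constrain the others in independent groups of at most four neighbors. We prove that the number of comparators then satisfies
$$
|N|=\Omega\Big(n\log n\,\log\frac{\log n}{\log\log L}\Big).
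$$
The conclusion also follows if $N$ gives such proofs to the binomial programs for all $k$, normalized with sequential counters, totalizers, or Batcher's networks.

Consequently, every sorting network with $O(n\log n)$ comparators, and in particular every one of depth $O(\log n)$, forces proofs of size $2^{n^{\Omega(1)}}$ on some of these programs. Batcher's networks give polynomial proofs to all block programs. We also show that the exponent hidden in $n^{\Omega(1)}$ has to depend on the constant hidden in $O(n\log n)$.

The main work is a lower bound on sorting networks that does not mention proofs. We call a network *sparse* if it never treats many heavily interleaved sets of inputs independently of each other. We show that sparse networks have more than $O(n\log n)$ comparators. A network that is not sparse contains a hard matching problem, which a simple program can expose.

The paper is organized as follows. Section 2 defines networks, programs, and optimality proofs. Section 3 bounds the size of sparse networks. Section 4 derives the trade-off, gives upper bounds, and discusses the scope of the results. Related work is reviewed in Section 5, and Section 6 concludes.

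## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\log$ for the binary logarithm. All asymptotic statements concern sufficiently large $n$.

### 2.1 Sorting Networks and Signals

A *comparator* reads two Boolean values and produces their minimum and their maximum. A *comparator network* $N$ is an acyclic circuit of $|N|$ comparators on inputs $x_1,\dots,x_n$. Its *signals* are the inputs and the values produced by comparators. Each signal is read by at most one comparator, and the $n$ unread signals are the *outputs*. Every signal $g$ is a monotone function of the input. If $g$ is read by a comparator, the other signal read by that comparator is the *partner* $g'$ of $g$.

The network is a *sorting network* if its outputs, in some fixed order, are sorted for every input. In that case $|N|\ge\log n!$, and the depth of $N$ is at least $2|N|/n$. The definition does not refer to an order of the wires. Hence a statement about all sorting networks covers all ways of attaching the atoms $x_p$ to the wires.

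The ASP translation of a comparator that reads $g,g'$ and produces the minimum $u$ and the maximum $v$ consists of the rules $u\leftarrow g,g'$ and $v\leftarrow g$ and $v\leftarrow g'$. Atoms for rule bodies and for wires passing through a layer are copies of signals, and we identify them with those signals.

### 2.2 Programs and Optimality Proofs

We consider tight programs and represent them by the clauses of their completion. A nogood is represented by the clause that forbids it. The objective is always to minimize $x_1+\dots+x_n$.

**Definition 1.** Let $\Gamma(N,k)$ be the set of all clauses over the signals of $N$ that hold for every input with fewer than $k$ ones. An *optimality proof with $N$* for a program $\Pi$ of optimal value $k$ is a resolution refutation of $\Pi\cup\Gamma(N,k)$. Its *size* is its number of symbols.

This definition is generous to the solver. The set $\Gamma(N,k)$ contains the completion of the translation of $N$ and the fact that the outputs are sorted. Weight propagation preserves the value of the objective (Bomanson and Janhunen 2020, Theorem 2). Thus $\Gamma(N,k)$ also contains every nogood that a propagator can derive from the bound, however the weights are propagated. Conflict-driven branch-and-bound search that introduces no further atoms yields an optimality proof of size polynomial in its running time (cf. Beame et al. 2004).

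**Definition 2.** A *block program* is a satisfiable set of clauses over $x_1,\dots,x_n$ together with a partition of $[n]$ into intervals, called *blocks*. In each block, all but at most four atoms are fixed by unit clauses, and the remaining atoms are *free*. Every other clause mentions only free atoms of a single block.

**Example 1.** The conditions $x_1+x_2=1$, $x_3=1$, and $x_4+x_5+x_6=2$ form a block program with optimal value $4$. The optimum of any block program is found by treating its blocks separately. ∎

The binomial program $P^n_k$ requires at least $k$ atoms to be true. We allow this constraint to be normalized in any way that is based on the prefix sums $\sigma_p=x_1+\dots+x_p$.

**Definition 3.** A *$t$-local normalization* of $P^n_k$ is a set of clauses over $x_1,\dots,x_n$ and fresh auxiliary atoms. Each auxiliary atom comes with a set of positions and an *intended value*, which is a function of the prefix sums at those positions. The following conditions must hold.

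1. Every input with at least $k$ ones, extended by the intended values, is a model. No other input extends to a model.
2. The atoms of each clause involve at most $t$ positions in total, where $x_p$ involves the position $p$.

Sequential counters (Sinz 2005), totalizers (Bailleux and Boufkhad 2003), and Batcher's networks are $O(1)$-local when built along the order $x_1,\dots,x_n$. For example, all signals in a merger are determined by the numbers of ones in two adjacent intervals, and hence by three prefix sums.

### 2.3 Graphs and Matching Formulas

We use the following published results. A graph with at least $2r$ vertices is *$r$-linked* if any $r$ disjoint pairs of vertices can be joined by vertex-disjoint paths.

**Proposition 1** (Mader 1972; Thomas and Wollan 2005). *Every graph of average degree at least $4r$ has an $r$-connected subgraph. Every $10r$-connected graph is $r$-linked.*

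For odd $q$, the formula $\mathrm{PM}_q$ has a variable $z_e$ for each edge $e$ of the $q\times q$ grid. For each vertex, it has clauses stating that exactly one incident edge is true. The grid is bipartite and its sides differ in size by one, so the formula is unsatisfiable.

**Proposition 2** (Håstad 2023). *For every fixed depth there is an $\varepsilon>0$ such that, for all large odd $q$, Frege refutations of $\mathrm{PM}_q$ of that depth have size at least $2^{q^\varepsilon}$.*

Resolution is a special case of bounded-depth Frege.

## 3 The Size of Sparse Sorting Networks

We begin with the structure that short proofs will rule out.

**Definition 4.** A *pool system* for $N$ consists of an input $x$ and disjoint subsets of $[n]$, called *pools*, each containing exactly one position at which $x$ is $1$. Consider all inputs obtained from $x$ by moving the one in each pool to any position of that pool. On these inputs, every signal must depend on the position chosen in at most one pool.

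Given a pool system and a family of disjoint intervals of $[n]$, their *incidence graph* joins each pool to the intervals that it intersects. The network is *$W$-sparse* if every such graph has at most $W$ times as many edges as vertices.

**Example 2.** Let a network begin by comparing $x_1$ with $x_3$ and $x_2$ with $x_4$. The input $(1,1,0,0)$ and the pools $\{1,3\}$ and $\{2,4\}$ form a pool system, because no move affects a signal beyond the inputs. With the intervals $\{1,2\}$ and $\{3,4\}$, the incidence graph is a cycle of length four. ∎

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$ and all $W\ge1$, every $W$-sparse sorting network $N$ on $n$ inputs satisfies*
$$
|N|\ \ge\ c\,n\log n\,\log\frac{\log n}{\log (W+\log n)} .
$$

The proof follows the path of signals that change when one input is switched on. We take two measurements of each signal on the path. Its *density* tells how many inputs in a surrounding segment would also switch it. Its *reach* tells how far its partner is from switching.

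For a parameter $\rho$ and a given segment length, we find $\Omega(\log\rho)$ signals whose density is a negative power of $\rho$ and whose reach is a positive power. In a sparse network, well-separated segment lengths give different signals. There are $\Omega(\log n/\log\rho)$ such lengths, so each $\rho$ contributes $\Omega(\log n)$ signals. Well-separated values of $\rho$ again give different signals, because the reaches differ.

For the rest of the section, $N$ is a $W$-sparse sorting network. We may assume that $|N|\le n\log^2 n$.

### 3.1 Traces

Let $m$ be the power of two with $4m^2\le n<16m^2$. Divide the first $4m^2$ inputs into $m$ consecutive *groups* of $4m$ inputs, and set all other inputs to $0$. A *point* $c\in\mathbb Z^m$ stands for the input in which the $s$th input of group $i$ is $1$ iff $s\le c_i$. We write $g(c)$ for the value of a signal and $e_i$ for the $i$th unit vector.

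For a point $c$ with all coordinates in $[0,4m)$, the *trace* $T(c,i)$ is the set of signals $g$ with $g(c)=0$ and $g(c+e_i)=1$. It is a path from an input to an output. From $g$, it continues to the maximum if $g'(c)=0$ and to the minimum if $g'(c)=1$. In particular, two traces at the same point that enter the same comparator coincide afterwards. Since $N$ sorts, all traces at a point end in the same output.

The *class* of a signal is
$$
K(g,c)=\{j\in[m]\mid g\in T(c,j)\}.
$$
Along $T(c,i)$, the classes increase from $\{i\}$ to $[m]$. The *reach* of a signal $g\in T(c,i)$ is the least $r\ge1$ such that $g'(c-re_i)\ne g'(c+re_i)$. It is infinite if there is no such $r$ or if $g$ is an output.

We use the random point $a=b+u(1,\dots,1)$. Here $b$ is uniform in $\{m,\dots,2m-1\}^m$, and $u$ is independent and uniform in $\{0,\dots,m-1\}$. Let $i\in[m]$ be independent and uniform, and let $d=\mathbb E\,|T(a,i)|$.

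**Lemma 1.** *(a) $d\le 48(1+2|N|/n)$.*

*(b) Let $\omega$ be random and independent of $a$, let $v=v(\omega)\in\mathbb Z^m$ satisfy $\|v\|_1\le s$, and let $f$ take values in $[0,M]$. Then $|\mathbb E f(a+v,\omega)-\mathbb E f(a,\omega)|\le Ms/m$.*

*Proof.* (a) Define $\tilde a$ like $a$, but with $b$ replaced by a vector $\tilde b$ uniform in $\{m-1,\dots,2m-1\}^m$. Put $s_j=e_1+\dots+e_j$. Each possible value of $b$ is taken by $\tilde b+s_{j-1}$ with probability $(m+1)^{-m}\ge m^{-m}/3$. Hence every signal satisfies
$$
\sum_{j=1}^m\Pr[g\in T(a,j)]\le3\sum_{j=1}^m\mathbb E\,[g(\tilde a+s_j)-g(\tilde a+s_{j-1})]\le\frac3m .
$$
The last step telescopes first over $j$ and then over $u$. There are $n+2|N|$ signals, so $d\le3(n+2|N|)/m^2$.

(b) A unit shift changes the distribution of $b$ by $1/m$ in total variation. ∎

Call $\rho$ *admissible* if it is a power of four with $W+\log^5 n\le\rho\le m^{1/102}$. Until the proof of Theorem 1, we fix an admissible $\rho$ and set
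$$
D=\rho^4,\qquad \theta=\rho^{-20},\qquad \eta=\rho^{-34},\qquad H=\Big\lfloor\frac{\log m}{34\log\rho}\Big\rfloor .
$$
Then $d\le\sqrt\rho$ and $3\le H\le\sqrt\rho$. All applications of Lemma 1(b) involve shifts of norm at most $2\rho^{30}$, and so they change probabilities by at most $2\rho^{-72}$. We refer to such an application as *shifting*. All traces that we use are defined.

For $1\le h\le H$, divide $[m]$ into consecutive *segments of height $h$*, each containing $\eta^{-h}$ groups. Let $B_h(i)$ be the segment containing $i$. The *density* of $g\in T(c,i)$ at height $h$ is
$$
\nu_h(g)=\frac{|K(g,c)\cap B_h(i)|}{|B_h(i)|}.
$$
It does not decrease along the trace. A trace is *short* if it has at most $D$ signals. By Markov's inequality, $T(a,i)$ fails to be short with probability at most $\rho^{-3}$.

### 3.2 Stability of Heads

Fix a height $2\le h\le H$ and put $\ell=\eta^{-h}$. The *head* $\mathrm{hd}(c,i)$ is the initial part of $T(c,i)$ on which $\nu_h<\eta$, truncated to at most $D$ signals. It contains the first signal of the trace but not the last.

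**Lemma 2.** *If $j$ is uniform in $B_h(i)$, then $\Pr[\mathrm{hd}(a,i)\ne\mathrm{hd}(a+e_j,i)]\le\rho^5\eta/2$. After shifting, the bound $\rho^5\eta$ holds.*

*Proof.* Let $E$ be the event that $j=i$ or that $T(a,j)$ contains the partner of a signal in $\mathrm{hd}(a,i)$. Given $a$ and $j$, the group $i$ is uniform in $B_h(j)$. Any signal lies in $\mathrm{hd}(a,i)$ for fewer than $\eta\ell$ of these groups $i$. Therefore $\Pr[E]\le\eta d+1/\ell\le\eta(d+1)$.

Suppose that $E$ does not occur, and let $g$ be the signal that follows $\mathrm{hd}(a,i)$ on $T(a,i)$. The trace $T(a,j)$ avoids the head, the partners of its signals, and $g$. Hence $T(a+e_j,i)$ begins with the same signals up to and including $g$. Since $g(a+e_j)=0$, monotonicity gives $K(g,a)\subseteq K(g,a+e_j)$. Either the old head has $D$ signals, or $g$ has density at least $\eta$ at both points. In both cases, the new head is an initial part of the old one.

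Let $X=|\mathrm{hd}(a,i)|-|\mathrm{hd}(a+e_j,i)|$. We always have $X\ge-D$. Outside $E$ we have $X\ge0$, with equality only if the heads agree. Lemma 1(b) gives $\mathbb E X\le D/m$. Thus the heads differ with probability at most $(D+1)\Pr[E]+D/m=O(\rho^{4.5}\eta)$. ∎

### 3.3 Traces in Sparse Networks

Call $T(c,i)$ *regular* if it is short and each of its signals satisfies
$$
\nu_h(g)\ge\eta\ \Longrightarrow\ \nu_{h-1}(g)\ge\theta\qquad\text{for all }2\le h\le H. \tag{1}
$$
Since $\theta>\eta$, the implication can be iterated. A signal on a regular trace therefore satisfies $\eta\le\nu_h(g)<\theta$ for at most one height $h$. The next lemma is the only place where sparsity is used.

**Lemma 3.** *The trace $T(a,i)$ is regular with probability $1-O(\rho^{-3/2})$.*

*Proof.* Fix $2\le h\le H$, put $\ell=\eta^{-h}$, and call the segments of height $h-1$ *small*. Let $B$ be a segment of height $h$. For $j\in B$, take the last signal $g$ on $T(c,j)$ with $\nu_h(g)<\eta$, and call $K(g,c)\cap B$ the *cluster* of $j$ at $c$. Traces that meet stay together, so the clusters partition $B$.

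Call $(c,j)$ *thin* if $T(c,j)$ is short and the cluster of $j$ has fewer than $\theta\eta\ell$ members in $B_{h-1}(j)$. If a short trace $T(c,j)$ violates (1) at height $h$, then $(c,j)$ is thin. As $H\le\sqrt\rho$, it suffices to show that $(a,i)$ is thin with probability at most $\rho^{-2}$. We assume the opposite and construct a dense incidence graph.

*Step 1: Clusters meet many small segments.* Call $(c,j)$ *calm* if $T(c,j)$ is short and $\mathrm{hd}(c-e_l,j)\ne\mathrm{hd}(c,j)$ holds for at most $\rho^8\eta\ell$ groups $l\in B$. By Lemma 2 and Markov's inequality, $(a,i)$ fails to be calm with probability at most $2\rho^{-3}$.

The signal defining a cluster is followed by a signal whose class has at least $\eta\ell$ members in $B$. There are at most $\sum_{j\in B}|T(c,j)|/(\eta\ell)$ signals of the latter kind, and each has two predecessors. Hence the cluster of $i$ at $a$ has fewer than $\eta\ell/\rho^4$ members with probability at most $2d/\rho^4\le\rho^{-3}$.

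Call a cluster *proper* if it has at least $\eta\ell/\rho^4$ members and at least half of them are calm. The cluster of $i$ at $a$ is proper with probability at least $1-5\rho^{-3}$.

For a calm pair $(c,j)$, consider the small segments that contain a member of the cluster of $j$ with a short trace. Choose one such member from each of them, and call these members the *witnesses* of $(c,j)$. Let $f(c,j)\le1/\eta$ be their number, and put $f(c,j)=0$ if $(c,j)$ is not calm.

A cluster has fewer than $\theta\eta\ell$ thin members in each small segment. Thus a proper cluster with $s$ thin members contributes at least
$$
\frac{\eta\ell}{2\rho^4}\cdot\frac{s}{\theta\eta\ell}=\frac{\rho^{16}s}{2}
$$
to $\sum_{j\in B}f(c,j)$. It follows that $\mathbb E f(a,i)\ge\rho^{16}(\rho^{-2}-5\rho^{-3})/2$. By shifting,
$$
\mathbb E f(a-e_i,i)\ge\rho^{14}/4. \tag{2}
$$

*Step 2: Moves at a common point.* Fix $a$ and $B$. Call $j\in B$ a *candidate* if $(a-e_j,j)$ is calm. Let $Z_j$ be the set of comparators between consecutive signals of $\mathrm{hd}(a-e_j,j)$.

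We claim that each comparator lies in $Z_l$ for at most $\rho^8\eta\ell$ candidates $l$. Fix a candidate $j$ for which $Z_j$ contains the comparator, and put $c=a-e_j$. As $(c,j)$ is calm, it suffices to show that $\mathrm{hd}(c-e_l,j)\ne\mathrm{hd}(c,j)$ whenever $Z_l$ meets $Z_j$.

For $l=j$, the two heads begin with different inputs. For $l\ne j$, consider the first comparator of $Z_j$ entered by $T(a-e_l,l)$. That trace enters through the partner $g'$ of a signal $g\in\mathrm{hd}(c,j)$. Consequently $g'(c)=g'(a)=1$, whereas $g'(c-e_l)\le g'(a-e_l)=0$. The two heads cannot both continue from $g$ to the same signal, and the claim follows.

Now let $l\ne j$ be a witness of $(c,j)$. The trace $T(c,l)$ first joins $T(c,j)$ at a comparator of $Z_j$. Let $Q_{j,l}$ consist of the comparators passed by $T(c,l)$ up to and including that one. For $l=j$, let $Q_{j,l}$ be empty. These sets have three properties.

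- The set $Z_j\cup Q_{j,l}$ has at most $2D$ elements.
- Every signal that differs between $a=c+e_j$ and $c+e_l$ is read by a comparator in $Z_j\cup Q_{j,l}$.
- The comparators in $Q_{j,l}$ are the first ones passed by $T(a,l)$. Indeed, before the joining comparator, the partners along $T(c,l)$ are not on $T(c,j)$ and have the same values at $a$ as at $c$.

*Step 3: Selecting independent moves.* Select each candidate independently with probability $\pi=1/(4\rho^{12}\eta\ell)$. A witness $l$ of a selected candidate $j$ *survives* if no other selected candidate $j^*$ has $Z_{j^*}$ meeting $Z_j\cup Q_{j,l}$. Given that $j$ is selected, the witness fails to survive with probability at most $2D\cdot\rho^8\eta\ell\cdot\pi=1/2$.

Each selected $j$ with a surviving witness receives a pool and a *region*. The pool contains the last true input of group $j$ at $a$. For each surviving witness $l\ne j$, it also contains the first false input of group $l$. The region is the union of $Z_j$ and the sets $Q_{j,l}$ of the surviving witnesses.

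The regions are disjoint. By survival, only two sets $Q_{j,l}$ and $Q_{j^*,l^*}$ with $j\ne j^*$ could intersect. But both follow traces at $a$, so they would then coincide until one of them ends, say $Q_{j,l}$. Its last comparator would belong to both $Z_j$ and $Q_{j^*,l^*}$, contradicting survival. The pools are disjoint as well, since their true inputs belong to distinct groups and their false inputs are read in their regions.

A move within one pool changes only signals read in its region. A comparator outside that region thus keeps the values that it reads and produces. Hence, if we combine the changes caused by one move in each pool, every comparator sees the changes of at most one move and remains correctly evaluated. We have obtained a pool system.

Take the $1/\eta$ small segments in $B$ as intervals of inputs. The incidence graph has an edge for each surviving witness. Now average over $a$, a uniformly chosen $B$, and the selection. By (2), the expected number of edges is at least
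$$
\frac\pi2\cdot\ell\cdot\frac{\rho^{14}}4=\frac{\rho^2}{32\eta}.
$$
The expected number of vertices is at most $\pi\ell+1/\eta\le2/\eta$. Sparsity gives $\rho^2\le64W\le64\rho$, which is false for large $n$. ∎

### 3.4 Counting Signals

Put $R=\rho^{30}$. If $T(c,i)$ is regular, let $F_h(c,i)$ be the number of its signals that satisfy $\eta\le\nu_h(g)<\theta$ and have reach in $(\sqrt\rho,R]$. Otherwise let $F_h(c,i)=0$.

**Lemma 4.** *For $2\le h\le H$, we have $\mathbb E F_h(a,i)\ge\ln\rho-O(1)$.*

*Proof.* Put $\Lambda=\rho^{27}$ and $\lambda=\rho^{26}$. Choose $j_1,\dots,j_\Lambda$ independently and uniformly from $B_h(i)$, and define
$$
c_{p,u}=a+e_{j_1}+\dots+e_{j_p}+ue_i,\qquad T_{p,u}=T(c_{p,u},i).
$$
We call $p\in\{0,\dots,\Lambda\}$ a *time*. For a fixed time, the traces $T_{p,u}$ are disjoint. A signal *occurs* at time $p$ if it lies on $T_{p,u}$ for some $0\le u<\rho$. The occurrence is *dense* if the signal has $\nu_h\ge\theta$ on that trace.

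*Step 1: Typical walks.* With probability $1-O(1/\rho)$, the following conditions all hold.

- (A) No $j_p$ equals $i$.
- (B) For each $0\le u<\rho$, the head of $T_{p,u}$ is the same at all times.
- (C) No signal has more than $\rho^{22}$ dense occurrences.

Condition (A) fails with probability at most $\Lambda\eta^2$. By Lemma 2, condition (B) fails with probability at most $\Lambda\rho\cdot\rho^5\eta=1/\rho$.

For (C), consider a dense occurrence of $g$ on $T_{p,u}$ with $p<\Lambda$. Given the walk so far, we have $j_{p+1}\in K(g,c_{p,u})$ with probability at least $\theta$. If this happens, then $g(c_{p+1,u})=1$, and all later occurrences of $g$ have a smaller index $u$. After $\rho$ such events, $g$ does not occur again. So $g$ violates (C) with probability at most
$$
\Pr[\mathrm{Bin}(\rho^{22},\theta)<\rho]\le \exp(-\rho^2/8).
$$
A union bound over the signals suffices, because $\rho\ge\log^5 n$.

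*Step 2: Typical times.* Call $(p,u)$ *detached* if $T_{p,u}$ contains a signal $g$ of reach greater than $R$ with $g'(c_{0,u})=0$ and $g'(c_{\Lambda,u})=1$.

Fix $p$, let $0\le u<R$, and consider such a signal. Its large reach implies $g'(c_{p,0})=g'(c_{p,R})$. If both values are $0$, then $g'(c_{0,R})=0$ and $g'(c_{\Lambda,R})=1$. If both are $1$, then $g'(c_{0,0})=0$ and $g'(c_{\Lambda,0})=1$. In either case, $g'$ lies on one of the $2\Lambda$ traces $T(c_{s-1,v},j_s)$ with $s\in[\Lambda]$ and $v\in\{0,R\}$.

The signal $g'$ determines $g$, which determines $u$. Thus the fraction of detached indices $u<R$ is at most the sum of $\min\{1,|T|/R\}$ over these $2\Lambda$ traces $T$. By shifting, its expectation is at most $2\Lambda(d/R+2\rho^{-72})=O(\rho^{-2})$. Shifting along $e_i$ gives the same bound on the probability that any particular $(p,u)$ with $u<R$ is detached.

Call a time $p$ *good* if, for all $0\le u<\rho$, the trace $T_{p,u}$ is regular and $(p,u)$ is not detached. By Lemma 3, each time is good with probability $1-O(\rho^{-1/2})$.

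Call a pair of times $(p,p^*)$ *usable* if (A)–(C) hold, both times are good, and $p^*-p\ge\lambda$. Give it the weight $1/(p^*-p)$. The total weight $S$ of the usable pairs satisfies
$$
\mathbb E S\ge\big(1-O(\rho^{-1/2})\big)\sum_{s=\lambda}^{\Lambda}\frac{\Lambda+1-s}{s}\ge(\Lambda+1)(\ln\rho-O(1)). \tag{3}
$$

*Step 3: Separating signals.* For a usable pair, put $y=c_{p,\rho}$ and $z=c_{p^*,0}$. Say that $g$ *separates* the pair if
$$
g(y)=1,\quad g(z)=0,\quad g'(y)=0,\quad g'(z)=1.
$$
Exactly $\rho$ signals do so. To see this, follow the network and count the current signals that are $1$ at $y$ and $0$ at $z$. By (A), there are $\rho$ of them among the inputs. There are none among the outputs, because $z$ has at least as many ones as $y$. A comparator lowers the count by one if it reads a separating signal, and otherwise leaves the count unchanged.

By monotonicity, a separating signal occurs at both times of the pair. Let $X_g$ be the set of times belonging to usable pairs separated by $g$. Let $Y_g\subseteq X_g$ contain the times at which the occurrence of $g$ is not dense. Traces at good times are short, so
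$$
\sum_g|X_g|\le(\Lambda+1)\rho D.
$$
By (C), the signal $g$ separates at most $\rho^{22}|X_g|$ pairs that have a time outside $Y_g$. Each of them has weight at most $1/\lambda$. Summed over $g$, these pairs contribute at most $(\Lambda+1)\rho$.

For the other pairs, observe that $g'(c_{p,0})=0$ at the first time of a pair separated by $g$, while $g'(c_{p^*,0})=1$ at the second. Hence all first times precede all second times. Suppose that $Y_g$ contains $\alpha$ first times and $\beta$ second times. The pairs formed from them have total weight at most
$$
\sum_{r=1}^{\alpha}\sum_{s=1}^{\beta}\frac1{r+s-1}\le\sum_{r=1}^{\alpha}\sum_{s=1}^{\beta}\frac1{\max\{r,s\}}\le\alpha+\beta=|Y_g|.
$$
Altogether,
$$
\rho S\le\sum_g|Y_g|+(\Lambda+1)\rho. \tag{4}
$$

*Step 4: These signals are counted by $F_h$.* Let $p\in Y_g$, and let $g$ occur on $T_{p,u}$. This trace is regular and $\nu_h(g)<\theta$. Since $g$ separates a pair, we have $g'(c_{0,u})=0$ and $g'(c_{\Lambda,u})=1$. This has two consequences.

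First, the reach of $g$ is at most $R$, as $(p,u)$ is not detached. Second, $g$ and its successor cannot both belong to the head of $T_{p,u}$, since (B) would then make $g'(c_{s,u})$ independent of $s$. So $\nu_h(g)\ge\eta$ unless $g$ is the last signal of the head. This exception removes at most $(\Lambda+1)\rho$ occurrences.

Moreover, the definition of separation gives $g'(c_{p,0})=g'(c_{p,\rho})$. The reach of $g$ therefore exceeds $\sqrt\rho$ whenever $\sqrt\rho\le u\le\rho-\sqrt\rho$. There are at most $2\sqrt\rho$ other indices $u$. By shifting, the expected number of signals on short traces with those indices is at most $(\Lambda+1)\cdot2\sqrt\rho\,(d+1)\le4(\Lambda+1)\rho$.

Combining these bounds with (3) and (4), we obtain
$$
\sum_{p=0}^{\Lambda}\sum_{u=0}^{\rho-1}\mathbb E F_h(c_{p,u},i)\ge(\Lambda+1)\rho\,(\ln\rho-O(1)).
$$
Since $F_h\le D$, shifting changes each term by less than one. The lemma follows. ∎

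*Proof of Theorem 1.* Fix an admissible $\rho$. A signal on a regular trace is counted by $F_h$ for at most one $h$. By Lemma 4, the expected number of signals on $T(a,i)$ with reach in $(\sqrt\rho,\rho^{30}]$ is at least
$$
(H-1)\,\frac{\ln\rho}2\ \ge\ \frac{\log m}{68\log\rho}\cdot\frac{\ln\rho}2\ =\ \frac{\ln m}{136}.
$$

Let $r=\log n/\log(W+\log n)$. If $r$ is below a suitable absolute constant, the theorem follows from $|N|\ge\log n!$. Otherwise, let $\rho_0$ be the least admissible value and put $\rho_s=\rho_0^{60^s}$. Then $\Omega(\log r)$ of these values are admissible, and the intervals $(\sqrt{\rho_s},\rho_s^{30}]$ are disjoint.

Neither the reach nor the distribution of $(a,i)$ depends on $\rho$. The contributions therefore add up to $d=\Omega(\log n\log r)$. Lemma 1(a) completes the proof. ∎

## 4 Application to Answer Set Optimization

We now connect sparsity to optimality proofs, and then complement the resulting lower bound with an upper bound.

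### 4.1 Lower Bounds on Optimality Proofs

**Lemma 5.** *Let $q\ge3$ be odd, and suppose that $N$ is not $48q^2$-sparse. Then there are a block program $\Pi$, all of whose models have the same number $k$ of true atoms, and a substitution $\tau$ of constants and literals of $\mathrm{PM}_q$ for the inputs, with the following properties.*

1. *Under $\tau$, every signal equals a constant or a literal, and exactly $k-1$ inputs are true.*
2. *Under $\tau$, the clauses of each block become trivially true clauses and clauses belonging to a single vertex in $\mathrm{PM}_q$.*

*Proof.* Let the grid have edge set $E$ and sides $U,V$, where $|U|=|V|+1$. Note that $|E|<2q^2$. Some incidence graph has average degree greater than $96q^2$. By Proposition 1, it has a $24q^2$-connected subgraph.

In this subgraph, choose distinct intervals $I_v$ for the $q^2$ grid vertices $v$. For every incidence of a grid vertex $v$ with a grid edge, choose a pool adjacent to $I_v$. The minimum degree allows all these pools to be distinct. After the intervals $I_v$ are deleted, the subgraph remains $|E|$-linked. Join the two pools chosen for each grid edge by vertex-disjoint paths.

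Each grid edge $e=uv$ with $u\in U$ now corresponds to a path from $I_u$ to $I_v$ that alternates between intervals and pools. For each edge of this path, choose an input in the intersection of its pool and its interval, and make that input free. Starting from $I_u$, let $\tau$ map the free inputs of the path to
$$
z_e,\ \neg z_e,\ z_e,\ \dots,\ \neg z_e .
$$
Fix the other inputs of the used pools to $0$. Fix all remaining inputs to their values in the pool system.

Each used pool has two free inputs, which carry complementary literals. Thus $\tau$ only moves ones within pools, and every signal is a function of at most one variable $z_e$.

The blocks of $\Pi$ are the used intervals and the gaps between them. The program fixes the non-free inputs as above and imposes three kinds of constraints.

- For $u\in U$, exactly one free atom in $I_u$ is true.
- For $v\in V$, exactly one free atom in $I_v$ is false.
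- In each interval inside a path, exactly one of the two free atoms is true.

Under $\tau$, the first two kinds become the clauses of $\mathrm{PM}_q$, and the third becomes trivial.

Let $s$ be the number of intervals inside paths. Under $\tau$, the number of true free inputs equals the number of used pools, which is $|E|+s$. Every model of $\Pi$ has $|U|+(|E|-|V|)+s=|E|+s+1$ true free atoms. ∎

The next theorem is the main result of the paper.

**Theorem 2.** *For every $t$ there is a constant $c>0$ such that the following holds for all large $n$. Let $N$ be a sorting network on $n$ inputs, and let $L\ge n$. Assume one of these conditions:*

*(a) every block program on $n$ atoms has an optimality proof with $N$ of size at most $L$;*

*(b) for every $k\in[n]$, some $t$-local normalization of $P^n_k$ has an optimality proof with $N$ of size at most $L$.*

*Then*
$$
|N|\ \ge\ c\,n\log n\,\log\frac{\log n}{\log\log L}.
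$$
*The same holds for Frege refutations of any fixed depth in place of resolution, with $c$ also depending on the depth.*

*Proof.* Suppose that $N$ is not $48q^2$-sparse, and take $\Pi$, $k$, and $\tau$ from Lemma 5. We construct a bounded-depth Frege refutation of $\mathrm{PM}_q$ of size $L^{O(1)}$.

Extend $\tau$ by mapping each signal to the constant or literal that it equals. Only $k-1$ inputs are true under $\tau$, so each clause of $\Gamma(N,k)$ becomes valid. Its image therefore contains a true constant or two complementary literals. In case (a), it now suffices to apply $\tau$ to the optimality proof for $\Pi$.

In case (b), take the normalization of $P^n_k$ and its proof. Each block has the same number of true atoms in all models of $\Pi$, which we call its *demand*. For a position $p$, define $\tilde\sigma_p$ as the sum of two quantities: the demands of all earlier blocks, and the values under $\tau$ of the inputs up to $p$ in its own block. This is a function of at most four variables $z_e$.

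Replace each auxiliary atom by its intended value computed from the $\tilde\sigma_p$. If a tuple of arguments does not arise from actual prefix sums, choose the value arbitrarily. Each replacement is a DNF formula in at most $4t$ variables.

A clause of the normalization involves positions in at most $t$ blocks. Suppose that the variables $z_e$ satisfy the clauses of $\mathrm{PM}_q$ corresponding to those blocks. Then the values that $\tau$ gives to the inputs of those blocks extend to a model of $\Pi$. This model has $k$ ones, and its prefix sums at the relevant positions are the $\tilde\sigma_p$. By Definition 3, the substituted clause is true.

Each substituted clause thus follows from clauses of $\mathrm{PM}_q$ by a case distinction on at most $4t$ variables. These derivations and the substituted proof together have bounded depth and size $L^{O(1)}$.

By Proposition 2, such a refutation is impossible for a suitable odd $q=(\log L)^{O(1)}$. Hence $N$ is $W$-sparse for some $W=(\log L)^{O(1)}$. Since $L\ge n$, we have $\log(W+\log n)=O(\log\log L)$. Theorem 1 gives the claim when $\log n/\log\log L$ exceeds a suitable constant, and $|N|\ge\log n!$ gives it otherwise. ∎

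**Corollary 1.** *For all $C$ and $t$ there is a $\gamma>0$ such that every sorting network $N$ with at most $Cn\log n$ comparators, for large $n$, has both of the following properties.*

1. *Some block program has no optimality proof with $N$ of size at most $2^{n^\gamma}$.*
2. *For some $k$, no $t$-local normalization of $P^n_k$ has an optimality proof with $N$ of size at most $2^{n^\gamma}$.*

*Moreover, a sorting network satisfying (a) or (b) of Theorem 2 with polynomial or quasi-polynomial $L$ has $\Omega(n\log n\log\log n)$ comparators and depth $\Omega(\log n\log\log n)$.*

*Proof.* For the first part, apply Theorem 2 with $L=2^{n^\gamma}$, where $c\log(1/\gamma)>C$. For the second part, use $\log\log L=O(\log\log n)$. ∎

### 4.2 Networks with Short Proofs

For $w\ge2$, a *$w$-way merge sorter* splits its inputs into at most $w$ intervals and sorts each interval recursively. It then applies any comparator network that merges the sorted sequences. Batcher's networks are $2$-way merge sorters.

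**Proposition 3.** *With a $w$-way merge sorter $N$, every block program has an optimality proof of size $2^{O(w)}(n+|N|)^{O(1)}$. The proof uses only the program, the rules of $N$, and one nogood of the objective.*

*Proof.* Each node $v$ of the recursion sorts an interval $I_v$. Say that $v$ *cuts* a block if the block meets both $I_v$ and its complement. At most two blocks are cut.

Let $\alpha$ be an assignment to the free atoms of the cut blocks that satisfies their clauses. Let $\mu_v(\alpha)$ be the least number of true atoms in $I_v$ in a model extending $\alpha$. For each of the $\mu_v(\alpha)$ highest outputs $o$ of $v$, we derive the clause $\alpha\rightarrow o$. This is immediate at the leaves.

At an inner node, the children cut at most $w+1$ blocks, including those cut by $v$. Consider an extension $\beta$ of $\alpha$ to the free atoms of all these blocks. If $\beta$ violates a clause of the program, nothing more is needed for it.

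Otherwise, the minima of the children under $\beta$ are attained simultaneously, because the blocks are independent. Their sum is therefore at least $\mu_v(\alpha)$. Under $\beta$, the clauses already derived make the corresponding highest outputs of the children true. Unit propagation on the rules of the merger then makes the $\mu_v(\alpha)$ highest outputs of $v$ true.

Resolving over the $2^{O(w)}$ extensions $\beta$ yields the required clauses. At the root, no block is cut, and we obtain the $k$ highest outputs, where $k$ is the optimal value. This contradicts the nogood that forbids these outputs from all being true. ∎

Split the intervals evenly, and use a network of Ajtai et al. (1983) as each merger. For $w\le n$, the resulting sorter has $O(n\log^2 n/\log w)$ comparators. Two choices of $w$ are of interest.

- For $w=\lceil\log n\rceil$, all block programs have polynomial proofs with $O(n\log^2 n/\log\log n)$ comparators.
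- For $w=\lceil n^\varepsilon\rceil$ with fixed $0<\varepsilon<1$, they have proofs of size $2^{O(n^\varepsilon)}$ with $O(\varepsilon^{-1}n\log n)$ comparators.

Thus the exponent $\gamma$ in Corollary 1 must tend to zero as $C$ grows.

### 4.3 Scope of the Results

The network is chosen before the program in case (a), and before $k$ in case (b). This matches optimization rewriting, where the network is built from the objective. The theorem does not exclude a small network tailored to one program or to one value of $k$.

Case (b) needs its restriction on normalizations. If the cardinality constraint is normalized with a second copy of $N$, the two copies can be proved equal comparator by comparator. Case (a) offers no such escape, since block programs contain no large constraint to normalize.

Finally, the results are asymptotic and concern full sorting networks. They give no lower bound for depth-limited networks that do not sort, or for circuits that copy signals. We have not shown that Batcher's size is necessary up to $\log\log n$ factors. A gap remains between $n\log n\log\log n$ and $n\log^2 n/\log\log n$.

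## 5 Related Work

Sorting networks are a standard means of encoding counting constraints in SAT (Eén and Sörensson 2006) and ASP (Bomanson and Janhunen 2013). Abío et al. (2013) examine when an encoding is preferable to a propagator. The closest work to ours is that of Bomanson and Janhunen (2020), from which we take the rewriting scheme and the binomial programs. Their Proposition 3 counts propagator calls under the assumption that all assignments are consistent with supported models. It remains valid for every sorting network. Theorem 2 measures the work that this assumption leaves uncounted.

A mismatch between two encodings is a known source of hardness. Chew et al. (2024) prove exponential resolution bounds for two parity encodings whose variables are ordered randomly relative to each other. Liew (2026) proves that associativity of multiplication is hard for resolution by embedding a perfect matching principle and absorbing the circuit variables locally. The reduction in Section 4.1 is of the same general kind, and its use of connectivity and linkage to find a subdivision is standard in graph theory. The difference is that we are given neither a particular circuit nor a random order. Theorem 1 obtains the required structure from the size of the network alone.

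Lower bounds beyond $n\log n$ comparators or $\log n$ depth are known for networks of prescribed shape. Examples are Shellsort networks (Cypher 1993) and networks based on the shuffle permutation (Plaxton and Suel 1994; 2000). Our hypothesis concerns what can be proved about the network and places no restriction on its wiring. The weighting of pairs by inverse distance in Lemma 4 is in the spirit of lower bounds for merging networks (Miltersen et al. 1996). The additional factor comes from Lemma 3, which separates the costs incurred at different heights.

On the positive side, Jeřábek (2011) formalizes a sorting network of logarithmic depth in bounded arithmetic, assuming suitable expanders. Buss et al. (2020) supply those expanders. These results concern theories corresponding to unrestricted Frege proofs, which can count. To our knowledge, no superpolynomial lower bound in a weaker system was known for all sorting networks of optimal size under a favorable order of the inputs.

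## 6 Conclusion

We have shown that the size of a sorting network and its usefulness for proving optimality are in conflict. Every sorting network with $O(n\log n)$ comparators forces resolution proofs of size $2^{n^{\Omega(1)}}$ on some block program, and on some locally normalized binomial program. Merge-based networks that are larger by less than a logarithmic factor give polynomial proofs to all block programs. Improving the constants of optimal sorting networks will therefore not yield a replacement for Batcher's networks with the same guarantee.

The main question left open is the exact number of comparators needed for polynomial proofs. It would also be useful to know whether a similar trade-off holds when the network only has to serve a single bound.
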